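# Linear equivalence of learning in nonlinear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in a large nonlinear recurrent network is proved to follow learning in a linear network driven by independent noise, even when the learned change has full rank and is as large as the initial couplings. The network runs in independent trials of fixed duration. Its units are smooth and odd with bounded derivatives, and its initial couplings are polynomials in independent Gaussian matrices, of any strength. The learning rule is any combination of outer products of activities and weight decay, which covers Hebbian and timing-dependent plasticity and backpropagation through time with clipped errors. As the network grows and the learning rate vanishes, the learned couplings approach the solution of a closed matrix equation in operator norm, at all learning times before that equation blows up. At fixed learning rate, the nonlinear and linear networks learn couplings with the same limiting mixed moments, provided that the rate is small enough or the couplings are capped in norm.

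## I. Introduction

In a recurrent network, synapses change according to the correlations of the activity that they generate. A theory of learning therefore needs the covariance matrix as a function of the couplings, along the whole learning trajectory. This function is explicit for linear and linearized networks, and much of the theory of plasticity and training is built on it [1–4]. For nonlinear networks, the standard mean-field theories describe learned changes whose rank is small compared with the number of units $N$ [5–7]. They do not reach the regime in which learning reshapes the bulk of the coupling matrix.

Shen and Hu [8] proposed that a nonlinear network with i.i.d. couplings has the covariance matrix of a noise-driven linear network. Clark [9] derived this *linear equivalence* by a two-site cavity method, and Wakhloo [10] by a diagrammatic expansion. One would like to insert it into a learning rule, but there are two obstacles. First, learned couplings are not i.i.d., and they record the nonlinear statistics of earlier activity. Second, the error of the equivalence has Frobenius norm of order one. If this error were concentrated in a few directions, learning could amplify it into an outlying eigenvalue that takes over the dynamics.

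Here we overcome both obstacles for learning in trials of fixed duration with sign-symmetric units. The nonlinearity turns out to affect the $N^2$ learned synapses only through finitely many numbers, which a single-site problem determines at each learning time.

The rest of **Sec. I** defines the model and states the results. **Sec. II** collects three properties that are proved in the appendices. **Sec. III** bounds the error of linear equivalence for deterministic couplings. **Secs. IV** and **V** prove the two theorems, **Sec. VI** applies them to particular rules, and **Sec. VII** discusses earlier work and limitations.

### A. Model and dynamics

The couplings are a tuple $\mathbf J=(J^1,\dots,J^m)$ of real $N\times N$ matrices. A trial consists of steps $t=1,\dots,T$, with activities and fields

$$
\phi_i^t=F_t(h_i^1,\dots,h_i^{t-1};\xi_i),\qquad h^t=L_t\,\phi^t. \tag{1}
$$

Each $L_t$ is a prescribed one of the matrices $J^a$ or their transposes. The vectors $\xi_i\sim\mathcal N(0,I_q)$ carry the initial conditions and external inputs. The basic example is $\phi^1=\xi$ and $\phi^{t+1}=f(J\phi^t)$.

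We stack the activities into $\phi\in\mathbb R^T\otimes\mathbb R^N$ and write $C(\mathbf J)=\mathbb E_\xi\,\phi\phi^\top$, with $N\times N$ blocks $C^{tt'}$.

Trial $k$ is run with couplings $\mathbf J_k$ and fresh independent $\xi$. Its activity $\phi_k$ updates the couplings by

$$
\mathbf J_{k+1}=\mathbf J_k+\frac{\varepsilon}{N}\Big(\mathcal K(\phi_k\phi_k^\top)-\gamma\mathbf J_k\Big),\qquad
\mathcal K(X)^a=\sum_{t,t'}K^a_{tt'}X^{tt'}. \tag{2}
$$

The kernels $K^a$ and the decay rates in $(\gamma\mathbf J)^a=\gamma_aJ^a$ are arbitrary real parameters. The *learning time* is $s_k=k\varepsilon/N$.

We assume the following throughout.

- Each $F_t$ is smooth and odd, $F_t(-h;-\xi)=-F_t(h;\xi)$. Each of its derivatives of order at least one is bounded.
- Each initial matrix $J_0^a$ is a real polynomial in finitely many independent matrices $Z=(Z_1,Z_2,\dots)$ and their transposes. These have i.i.d. $\mathcal N(0,1/N)$ entries. This covers i.i.d., symmetric, partially symmetric and product couplings.
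- The parameters $T,q,m,F_t,K^a,\gamma_a$ and the polynomials do not depend on $N$.

No contraction is assumed, so nearby trajectories may separate exponentially during a trial.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, taking the maximum over the members of a tuple. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

### B. Linear-equivalent network

Let $\mathbb J$ be block diagonal with blocks $L_1,\dots,L_T$. A $T\times T$ matrix acts on $\mathbb R^T\otimes\mathbb R^N$ through the first factor. For a block matrix $X$, let $[X]$ be the $T\times T$ matrix with entries $\operatorname{tr}X^{tt'}$.

A linear network has activity $\phi=Ah+\Delta$ and fields $h=\mathbb J\phi$. Here $A$ is a strictly lower triangular $T\times T$ matrix, and the noise $\Delta_i\sim\mathcal N(0,\Sigma)$ is independent across units. Its covariance matrix is

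$$
\bar C=M\Sigma M^\top,\qquad M=(I-A\mathbb J)^{-1}. \tag{3}
$$

Since $A\mathbb J$ is nilpotent, the blocks of $M$ are polynomials in the couplings. To choose $A$ and $\Sigma$, define

$$
\Gamma=[\mathbb JM][M]^{-1},\qquad G=(\mathbb J-\Gamma)M,\qquad Q=[G\Sigma G^\top]. \tag{4}
$$

Both $\Gamma$ and $G$ are lower triangular in time, and $[G]=0$.

Now consider one nonlinear unit that receives a cavity field $\eta\sim\mathcal N(0,Q)$, independent of $\xi$, and the self-feedback $\Gamma$:

$$
h=\eta+\Gamma\phi,\qquad \phi=F(h;\xi),\qquad \mathcal D(\eta,\xi):=\phi-Ah. \tag{5}
$$

We require its residual $\mathcal D$ to have zero mean response and covariance $\Sigma$:

$$
\mathbb E\,\partial_\eta\mathcal D=0,\qquad \Sigma=\mathbb E\,\mathcal D\mathcal D^\top. \tag{6}
$$

The first condition reads $A=\mathbb E[\partial_\eta\phi]\,\mathbb E[\partial_\eta h]^{-1}$. The matrices $[M]$ and $\partial_\eta h$ are triangular with unit diagonal, so the inverses exist.

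Equations (4)–(6) have exactly one solution. Indeed, the leading $(t-1)\times(t-1)$ corners of $A$ and $\Sigma$ fix those of $\Gamma$ and $Q$, which fix the $t\times t$ corners of $A$ and $\Sigma$. The Gaussian expectations involved are locally Lipschitz in $\Gamma$ and, by Gaussian interpolation, in $Q\succeq0$. Thus $A$ and $\Sigma$ are Lipschitz functions, on bounded sets, of finitely many normalized traces of words in the couplings.

We denote the resulting matrix (3) by $\bar C(\mathbf J)$. On each ball $\|\mathbf J\|\le R$, it is Lipschitz in both the operator and the Frobenius norm, uniformly in $N$. The second claim uses $|\operatorname{tr}X|\le N^{-1/2}\|X\|_F$.

### C. Results

The *linear-equivalent learning equation* is

$$
\boxed{\ \frac{d\bar{\mathbf J}}{ds}=\bar b(\bar{\mathbf J}):=\mathcal K\big(\bar C(\bar{\mathbf J})\big)-\gamma\bar{\mathbf J},\qquad \bar{\mathbf J}(0)=\mathbf J_0.\ } \tag{7}
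$$

This equation has a version that does not involve $N$. Let $z=(z_1,z_2,\dots)$ be free circular elements of a $C^*$-algebra with faithful trace $\tau$. For every $*$-polynomial $p$, almost surely [11–13],

$$
\operatorname{tr}p(Z)\to\tau(p(z)),\qquad \|p(Z)\|\to\|p(z)\|. \tag{8}
$$

Replacing $Z$ by $z$ and $\operatorname{tr}$ by $\tau$ turns (7) into a differential equation in the closed real $*$-algebra generated by $z$. Let $\mathbf j(s)$, $0\le s<S_*$, be its maximal solution. If $S_*<\infty$, then $\|\mathbf j(s)\|\to\infty$ as $s\uparrow S_*$.

**Theorem 1 (slow learning).** *Under the assumptions of Sec. I A, fix $S<S_*$. With probability tending to one, Eq. (7) has a solution on $[0,S]$, and $\|\bar{\mathbf J}(s)\|\to\|\mathbf j(s)\|$ uniformly in probability. There are constants $\varepsilon_0,c>0$ such that, for any learning rates $\varepsilon=\varepsilon_N\in(0,\varepsilon_0]$,*

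$$
\max_{s_k\le S}\|\mathbf J_k-\bar{\mathbf J}(s_k)\|\le c\sqrt\varepsilon+o_P(1), \tag{9}
$$

$$
\max_{s_k\le S}\frac1N\|\mathbf J_k-\bar{\mathbf J}(s_k)\|_F=O_P\Big(\frac1N+\sqrt{\frac\varepsilon N}\Big). \tag{10}
$$

*The same bounds hold for $C(\mathbf J_k)-\bar C(\bar{\mathbf J}(s_k))$.*

The left side of (10) is the root-mean-square error per synapse, to be compared with the size $N^{-1/2}$ of a synapse. The relative error vanishes however slowly $\varepsilon\to0$. For $\varepsilon\le1/N$, the error has the order $1/N$ that Ref. [9] obtained for covariances at fixed i.i.d. couplings.

At fixed $\varepsilon$, learning uses only of order $N$ trials, and sampling noise contributes to the couplings at leading order. The equivalence then holds for spectral statistics. Let $\pi_R$ lower every singular value above $R$ to $R$. The *capped rule* is Eq. (2) with trial $k$ run at couplings $\pi_R\mathbf J_k$.

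**Theorem 2 (finite learning rate).** *Under the same assumptions, fix any $\varepsilon,R,S>0$. There are continuous deterministic functions $A(s),\Sigma(s)$ with the following property. Train the nonlinear network, and the linear network with these parameters, by the capped rule from $\mathbf J_0$. Take any word in the couplings and their transposes, at any finitely many learning times in $[0,S]$. Its normalized trace converges in probability to the same constant for both networks.*

*The pair $A(s),\Sigma(s)$ solves (4)–(6) at the limiting traces of the capped couplings. If $S<S_*$, $R$ is large enough and $\varepsilon$ is small enough, then with probability tending to one neither network reaches the cap.*

## II. Three properties

Below, $\lesssim$ hides constants that may depend on the model, on $R$ and $S$, and on fixed exponents and word lengths, but not on $N$.

We use Gaussian concentration and two standard facts about functions of a standard Gaussian vector [14,15]:

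$$
\|Y-\mathbb EY\|_p\lesssim\big\||\nabla Y|\big\|_p\quad(2\le p<\infty), \tag{11}
$$

$$
\operatorname{Cov}(Y,Y')=\int_0^1\mathbb E\big[\nabla Y(\xi)\cdot\nabla Y'(\xi^r)\big]\,dr. \tag{12}
$$

Here $\xi^r=r\xi+\sqrt{1-r^2}\,\tilde\xi$, with $\tilde\xi$ an independent copy of $\xi$. We also use that $\pi_R$ is the Frobenius projection onto a convex set, so that $\pi_R$ and $\mathrm{id}-\pi_R$ are 1-Lipschitz in that norm.

**Property 1 (stability).** *For $\|\mathbf J\|\le R$, the map $\xi\mapsto(\phi,h)$ is odd and Lipschitz, uniformly in $N$, and $\|C(\mathbf J)\|\lesssim1$. If $\phi'$ is the activity for $\|\mathbf J'\|\le R$ and the same $\xi$, then*

$$
\big\||\phi-\phi'|\big\|_4+\|C(\mathbf J)-C(\mathbf J')\|_F\lesssim\|\mathbf J-\mathbf J'\|_F,
\qquad
\|C(\mathbf J)-C(\mathbf J')\|\lesssim\|\mathbf J-\mathbf J'\|.
$$

The second property concerns how strongly the couplings single out the basis of units. Write $X^\circ=X-(\operatorname{tr}X)I$, and let $\operatorname{diag}X$ be the vector of diagonal entries. Define

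$$
\Lambda_\ell(\mathbf J)=1+\sup\big|\operatorname{diag}\big(w_1^\circ d_1w_2^\circ\cdots d_{k-1}w_k^\circ\big)\big|. \tag{13}
$$

The supremum is over $1\le k\le\ell$, over words $w_i$ of degree at most $\ell$ in the couplings and their transposes, and over all traceless diagonal matrices $d_i$ of norm at most one. The trivial bound on a norm ball is of order $\sqrt N$.

**Property 2 (rotation-invariant couplings).** *If $\|\mathbf J\|\le R$ and the law of $\mathbf J$ is invariant under simultaneous orthogonal conjugation, then $\mathbb E\Lambda_\ell(\mathbf J)^4\lesssim1$.*

The third property removes the second obstacle of Sec. I.

**Property 3 (no outliers).** *Let $X(Z)$ be an $N\times N$ matrix that is Lipschitz in $Z$ for the Frobenius norm, uniformly in $N$. Suppose that $\mathbb E\|X\|_F^4\lesssim1$, and that $X(PZP^\top)=PX(Z)P^\top$ for every signed permutation matrix $P$. Then $\mathbb E\|X\|\to0$.*

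## III. Linear equivalence at deterministic couplings

**Proposition.** *For every $\mathbf J$ with $\|\mathbf J\|\le R$,*

$$
\|C(\mathbf J)-\bar C(\mathbf J)\|_F\lesssim\Lambda,\qquad \Lambda:=\Lambda_{4T}(\mathbf J). \tag{14}
$$

The proof occupies this section.

**Strings.** A *string* is a product $W=d_0g_1d_1\cdots g_kd_k$ with $k\ge1$. The $g_i$ are traceless polynomials in the couplings, with bounded coefficients. The $d_i$ are bounded diagonal matrices, and all but the *ends* $d_0,d_k$ are traceless. Lengths and degrees will be at most $2T$, except in the proof of (17), where lengths double.

We need three facts, which hold for every choice of the diagonal matrices. First, by multilinearity,

$$
|\operatorname{diag}W|\lesssim\Lambda. \tag{15}
$$

Second, if $V,V'$ are strings with left ends $d_0,d_0'$, then

$$
VV'^\top=\alpha\,d_0d_0'+\sum_\nu\alpha_\nu W_\nu. \tag{16}
$$

The sum has boundedly many terms, and the coefficients are products of normalized traces. Each $W_\nu$ is a string with left end $d_0$ or right end $d_0'$. To see this, write $V=\tilde Vgd$ and $V'=\tilde V'g'd'$. Then

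$$
VV'^\top=\tilde Vg(dd')^\circ g'^\top\tilde V'^\top+\operatorname{tr}(dd')\,\tilde V(gg'^\top)^\circ\tilde V'^\top+\operatorname{tr}(dd')\operatorname{tr}(gg'^\top)\,\tilde V\tilde V'^\top .
$$

The first two products are strings. Repeat the step on the third until one of its two factors is diagonal.

Third, let $\odot$ be the entrywise product. If $W$ is a string, and $\Theta$ is a string or a bounded diagonal matrix, then

$$
\|\Theta\odot W\|_F\lesssim\Lambda. \tag{17}
$$

For diagonal $\Theta$, this follows from (15). Otherwise, by Cauchy–Schwarz, it suffices to take $\Theta=W$ with both ends equal to $I$. Let $\sigma$ be a diagonal matrix of independent random signs. Then

$$
\|W\odot W\|_F^2=\mathbb E_\sigma|\operatorname{diag}(W\sigma W^\top)|^2 .
$$

Split $\sigma=\sigma^\circ+(\operatorname{tr}\sigma)I$. The first part gives a string, to which (15) applies. The second contributes at most a constant times $N\,\mathbb E(\operatorname{tr}\sigma)^2=1$.

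**Change of variables.** With the parameters (4)–(6), define $\eta=h-\Gamma\phi$ and $\Delta=\phi-Ah$ in the nonlinear network. Equation (1) becomes, exactly,

$$
\phi=M\Delta,\qquad \eta=G\Delta,\qquad \Delta_i=\mathcal D(\eta_i,\xi_i). \tag{18}
$$

All these vectors are odd Lipschitz functions of $\xi$, and hence centered.

Let $\mathsf U$ and $\mathsf B$ be the block matrices whose blocks are diagonal, with entries $\partial_\eta\mathcal D(\eta_i,\xi_i)$ and $\partial_\xi\mathcal D(\eta_i,\xi_i)$ respectively. Their block row $t$ depends only on $\eta^{<t}$ and $\xi$, and $\mathsf U$ is strictly lower triangular. The Jacobians with respect to $\xi$ are

$$
\nabla\eta=\sum_{k<T}G(\mathsf UG)^k\mathsf B,\qquad \nabla\Delta=\mathsf B+\mathsf U\nabla\eta. \tag{19}
$$

We prove by induction on $t$ that

$$
|\mathbb E\operatorname{diag}\mathsf U^{t't''}|\lesssim\Lambda,\qquad
\big\|\mathbb E\,\Delta^{t'}\Delta^{t''\top}-\Sigma_{t't''}I\big\|_F\lesssim\Lambda
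\qquad(t',t''\le t). \tag{20}
$$

Assume this for $t-1$; for $t=1$ there is nothing to assume.

For random matrices of bounded operator norm, write $X\approx X'$ if $\mathbb E\|X-X'\|_F^2\lesssim\Lambda^2$. This relation is preserved by products. Every normalized trace that appears below has gradient of order $N^{-1/2}$, and so variance of order $1/N$. The induction hypothesis therefore gives $\mathsf U^{t't''}\approx(\mathsf U^{t't''})^\circ$ for $t'<t$. Since $[G]=0$, Eq. (19) shows that

$$
\text{each block of }\nabla\eta^{<t}\ \approx\ \text{a sum of strings with left end }I. \tag{21}
$$

**Diagonal elements.** Let $y_i=(\eta_i^{<t},\xi_i)$ and

$$
\mathsf H_i=\int_0^1\nabla y_i(\xi^r)\,\nabla y_i(\xi)^\top dr .
$$

By (12), $\mathbb E[y_i\vartheta(y_i)]=\mathbb E[\mathsf H_i\nabla\vartheta(y_i)]$ for smooth test functions $\vartheta$. In particular, $\mathbb E\mathsf H_i=\operatorname{Cov}(y_i)$.

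The $\xi\xi$ block of $\mathsf H_i$ is the identity. By (21), its $\eta\xi$ and $\xi\eta$ entries are, up to $\approx$, integrals of diagonal entries of strings. By (16), its $\eta\eta$ entries have the same form plus scalars that do not depend on $i$. These scalars have variance of order $1/N$. Hence (15) gives a deterministic matrix $Q'$ such that

$$
\sum_i\mathbb E\|\mathsf H_i-Q'\oplus I_q\|_F^2\lesssim\Lambda^2. \tag{22}
$$

Averaging over $i$ and using the induction hypothesis, we find on the leading $(t-1)\times(t-1)$ corner

$$
Q'=[G\operatorname{Cov}(\Delta)G^\top]+O(\Lambda/\sqrt N)=Q+O(\Lambda/\sqrt N).
$$

So (22) also holds with that corner of $Q$ in place of $Q'$.

Let $y_\star\sim\mathcal N(0,Q\oplus I_q)$ be independent of the network. Along the interpolation $\sqrt\lambda\,y_i+\sqrt{1-\lambda}\,y_\star$, the derivative of $\mathbb E\vartheta$ in $\lambda$ is $\frac12\mathbb E\operatorname{Tr}[(\mathsf H_i-Q\oplus I_q)\nabla^2\vartheta]$. If the Hessian of $\vartheta$ grows at most linearly, it follows that

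$$
\sum_i|\mathbb E\vartheta(y_i)-\mathbb E\vartheta(y_\star)|^2\lesssim\Lambda^2 .
$$

Apply this to $\vartheta=\partial\mathcal D^t/\partial\eta^{t'}$ and to $\vartheta=\mathcal D^t\mathcal D^{t'}$, and use (6). We obtain the first bound in (20), and the second bound for the diagonal elements.

**Off-diagonal elements.** By (12),

$$
\operatorname{Cov}(\Delta^{\le t})=\int_0^1\mathbb E\big[\nabla\Delta^{\le t}(\xi)\,\nabla\Delta^{\le t}(\xi^r)^\top\big]\,dr .
$$

Insert (19) and (21), and apply (16). Up to $\approx$, each block of the integrand is a diagonal matrix plus terms $\alpha\rho W$ and transposes of such terms. Here $\rho$ is a block of $\mathsf U(\xi)$ or $\mathsf U(\xi^r)$, and $W$ is a string with left end $I$. The scalar $\alpha$ may be replaced by its mean, again up to $\approx$. It remains to prove

$$
\|\mathbb E[\rho W]\|_F\lesssim\Lambda. \tag{23}
$$

The product of means $(\mathbb E\rho)(\mathbb EW)$ satisfies this bound by the first part of (20). For $\operatorname{Cov}(\rho_{ii},W_{ij})$, apply (12) a second time, in the variable $\omega=(\xi,\tilde\xi)$. The gradient of $W$ has one term for each factorization $W=W'dW''$ at a random diagonal letter $d$. That term contributes the expectation of

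$$
\sum_l\Theta_{il}W'_{il}W''_{lj}=\big[(\Theta\odot W')W''\big]_{ij},\qquad
\Theta_{il}=\nabla\rho_{ii}(\omega^{r'})\cdot\nabla d_{ll}(\omega).
$$

The factor $W'$ is a string, because the left end of $W$ is not random.

The entries of $\rho$ and $d$ at a site $l$ are functions of $y_l(\xi)$, of $y_l(\xi^r)$, and of boundedly many normalized traces. The traces contribute a matrix of bounded rank and norm to each Jacobian, and such a matrix is $\approx0$. By (21) and (16), $\Theta$ is therefore $\approx$ a diagonal matrix plus a bounded combination of strings. Equation (17) and the boundedness of the entries of $W'$ give $\mathbb E\|\Theta\odot W'\|_F\lesssim\Lambda$. Since $\|W''\|\lesssim1$, this proves (23) and completes the induction.

**Error propagation.** By (18), $C-\bar C=M(\operatorname{Cov}(\Delta)-\Sigma)M^\top$. Since $\|M\|\lesssim1$, Eq. (20) at $t=T$ gives (14). $\square$

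## IV. Derivation of linear equivalence of learning

We now prove Theorem 1. The key observation is that Eq. (7) commutes with every rotation, whereas the nonlinear network respects only signed permutations. We therefore apply the Proposition along the solution of (7), where Property 2 is available, and use stability to reach the actual trajectory.

Set $R=2+\sup_{s\le S}\|\mathbf j(s)\|$.

**The linear-equivalent trajectory.** The Euler scheme for $\mathbf j$ with step $\delta$ gives a piecewise linear path of polynomials in $z$, within $O(\delta)$ of $\mathbf j$. Evaluate these polynomials at $Z$. By (8) and the continuity of $A,\Sigma$ in the traces, the resulting path solves (7) with a defect of $O(\delta)+o_P(1)$ in operator norm. Gronwall's inequality, followed by $\delta\to0$, gives existence on $[0,S]$ and uniform convergence of the norms and traces.

**The averaged nonlinear trajectory.** Let $b(\mathbf J)=\mathcal K(C(\mathbf J))-\gamma\mathbf J$. Define $\mathbf X$ and $\bar{\mathbf X}$ by

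$$
\dot{\mathbf X}=b(\pi_R\mathbf X),\qquad \dot{\bar{\mathbf X}}=\bar b(\pi_R\bar{\mathbf X}).
$$

Both start from the initial polynomials evaluated at $\pi_3Z$, which equals $Z$ with probability tending to one.

By Property 1, both solutions exist for all time and are Lipschitz functions of $Z$ in Frobenius norm, uniformly in $N$ and $s\le S$. Both commute with conjugation by signed permutations; for $\mathbf X$ this uses the oddness of $F_t$. Moreover, $\bar{\mathbf X}$ commutes with all orthogonal conjugations, so its law is invariant under them.

Gronwall's inequality and the Proposition give

$$
\sup_{s\le S}\|\mathbf X(s)-\bar{\mathbf X}(s)\|_F\lesssim\int_0^S\Lambda_{4T}\big(\pi_R\bar{\mathbf X}(s)\big)\,ds. \tag{24}
$$

By Property 2, the right side has a bounded fourth moment. Property 3 then yields $\|\mathbf X(s)-\bar{\mathbf X}(s)\|\to0$ in probability for each $s$. The convergence is uniform in $s$, because both velocities are bounded in operator norm. Hence, with probability tending to one, $\bar{\mathbf X}=\bar{\mathbf J}$ and $\|\mathbf X\|\le R-1$ on $[0,S]$.

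The Proposition and Properties 2 and 3 apply in the same way to each block of $C(\pi_R\bar{\mathbf X}(s))-\bar C(\pi_R\bar{\mathbf X}(s))$. Its operator norm tends to zero. This is again uniform in $s$, by the operator-norm Lipschitz bounds inside the ball.

For the Frobenius norm, we need $\sup_s\Lambda_{4T}(\pi_R\bar{\mathbf X}(s))=O_P(1)$. Appendix B shows that at each $s$ this quantity exceeds a fixed constant with probability at most $e^{-N}$. It is $O(\sqrt N)$-Lipschitz in $s$, so a union bound over a grid of spacing $1/N$ suffices.

**Trial-to-trial fluctuations.** Stop the iteration (2) when $\|\mathbf J_k\|$ first exceeds $R$. Up to and including that step,

$$
\mathbf J_k=\mathbf J_0+\frac\varepsilon N\sum_{l<k}b(\mathbf J_l)+\boldsymbol\Xi_k,
$$

where $\boldsymbol\Xi_k$ is a martingale with at most $SN/\varepsilon$ steps. Since $\mathbb E|\phi|^4\lesssim N^2$, Doob's inequality gives

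$$
\mathbb E\max_k\|\boldsymbol\Xi_k\|_F^2\lesssim\varepsilon N. \tag{25}
$$

For unit vectors $u,v$, the variables $u\cdot\phi^t$ and $v\cdot\phi^{t'}$ are conditionally subgaussian by Property 1. The increments of $u^\top\Xi^a_kv$ are therefore subexponential at scale $\varepsilon/N$. For $\varepsilon\le1$, the exponential maximal inequality with parameter $c_1N/\sqrt\varepsilon$ gives

$$
\mathbb P\Big(\max_k u^\top\Xi^a_kv>x\Big)\le\exp\big(c_2N-c_1Nx/\sqrt\varepsilon\big).
$$

A union bound over $1/4$-nets of the sphere shows that

$$
\max_k\|\boldsymbol\Xi_k\|\lesssim\sqrt\varepsilon \tag{26}
$$

with probability at least $1-e^{-N}$.

Now compare $\mathbf J_k$ with $\mathbf X(s_k)$ by the discrete Gronwall inequality, using the operator-norm bound of Property 1. The discretization error is $O(\varepsilon/N)$, so $\|\mathbf J_k-\mathbf X(s_k)\|\lesssim\sqrt\varepsilon$. For small $\varepsilon_0$ this is less than one, and the iteration never stops. This proves (9).

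The same comparison in Frobenius norm, with (24) and (25), proves (10). The covariance bounds follow from Property 1 and the bounds on $C-\bar C$ obtained above. $\square$

## V. Finite learning rate

We now prove Theorem 2. Constants may here depend on $\varepsilon$.

The argument for (26), with parameter a small multiple of $N$, bounds the operator norms of all iterates below with probability tending to one. On norm balls, normalized traces of words are Lipschitz for $N^{-1/2}\|\cdot\|_F$, and $\pi_R$ is a uniform limit of polynomials.

**Reduction to batches.** Let $\mathbf J_k^\delta$ use the same $\xi$ as $\mathbf J_k$, but freeze the couplings on the right side of (2) during batches of learning time $\delta$. Within a batch, the couplings move by $O(\delta N)$ in mean squared Frobenius norm. Property 1 gives

$$
\mathbb E\|\phi\phi^\top-\phi'\phi'^\top\|_F^2\lesssim N\|\mathbf J-\mathbf J'\|_F^2 .
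$$

Set $e_k=N^{-1}\mathbb E\|\mathbf J_k-\mathbf J_k^\delta\|_F^2$. Separating drift and martingale terms gives $e_k\lesssim(\varepsilon/N)\sum_{l<k}(e_l+\delta)$. Hence

$$
e_k\lesssim\delta. \tag{27}
$$

**Comparison at fixed batch length.** We construct a batched linear network with deterministic parameters by induction over batches. Consider words in the couplings at the ends of completed batches, their transposes, and diagonal letters of norm at most one. The induction hypothesis has two parts:

- The normalized traces of any such word in the two networks differ by $o_P(1)$, uniformly over the diagonal letters.
- The traces of words without diagonal letters converge to constants.

Initially this holds by (8). For the next batch, give the linear network the parameters (4)–(6) computed from the limiting traces of the capped couplings.

The linear network's couplings have a conjugation-invariant law, so Property 2 applies to them. Note that $\sum_i|W_{ii}|=N\max_d\operatorname{tr}(dW)$, with the maximum over diagonal $d$ of norm at most one. The hypothesis therefore gives $\Lambda_{4T}=o_P(\sqrt N)$ for the capped couplings of the nonlinear network. By the Proposition, its covariance is given by (3), with the chosen parameters, up to $o_P(\sqrt N)$ in Frobenius norm.

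Condition on the past, and fix a word $w$ that includes the couplings at the end of the new batch. It is a polynomial in $O(N)$ independent activity vectors.

Replace these vectors, one at a time, by Gaussian vectors with the same covariance. As a function of one vector $\phi$, the unnormalized trace of $w$ equals its value at $\phi=0$ plus a polynomial in quadratic forms $N^{-1}\phi^{t\top}Y\phi^{t'}$. The matrices $Y$ are independent of $\phi$, and their norms have bounded moments. Given the other vectors, the forms have the same mean before and after the replacement. By (11), they fluctuate by $O(N^{-1/2})$ in every $L^p$. All the replacements together thus change $\mathbb E\operatorname{tr}w$ by $O(N^{-1/2})$.

For Gaussian vectors, Wick's formula expresses $\mathbb E\operatorname{tr}w$, up to $o(1)$, as a fixed polynomial in normalized traces. These involve only earlier couplings, diagonal letters and covariance blocks. The conditional means in the two networks therefore agree up to $o_P(1)$, uniformly over the letters. Without letters, they converge to constants.

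It remains to control fluctuations. By a net argument, the matrix of the batch's activity vectors has norm $O(\sqrt N)$ outside an exponentially unlikely event. Cap its norm at that level. Then $\operatorname{tr}w$ is $O(1/N)$-Lipschitz in the Gaussian inputs, so a deviation of size $x$ has probability at most $2e^{-c_3x^2N^2}$. By multilinearity, the supremum over diagonal letters is attained at sign matrices, of which there are $e^{O(N)}$. A union bound completes the induction.

**Removing the batches.** By (27), the limiting traces are uniformly Cauchy as $\delta\to0$. Their limits are the limiting traces of the nonlinear network, and they are continuous in $s$. The batch parameters therefore converge uniformly to continuous functions $A(s),\Sigma(s)$ that solve (4)–(6).

Write the noise of each linear network as $\Sigma^{1/2}$ times a standard Gaussian vector. The proof of (27) then compares the batched linear network with the one that uses $A(s),\Sigma(s)$. The difference between their parameters adds a forcing term that vanishes as $\delta\to0$. This proves that the limits agree.

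Finally, let $S<S_*$ and take $R$ at least as large as in Sec. IV. For small $\varepsilon$, Theorem 1 shows that the nonlinear network stays below the cap. It also shows that $A(s),\Sigma(s)$ lie within $O(\sqrt\varepsilon)$ of the parameters along $\mathbf j(s)$. The drift of the linear network is Lipschitz in $(\mathbf J,A,\Sigma)$ in operator norm. Equation (26) and Gronwall's inequality thus keep it within $O(\sqrt\varepsilon)+o_P(1)$ of $\bar{\mathbf J}$, and hence below the cap. $\square$

## VI. Consequences and particular learning rules

In this section, $\varepsilon\to0$ as $N\to\infty$.

**Runaway and cell assemblies.** By Theorem 1, the norm of the learned couplings converges to $\|\mathbf j(s)\|$. If $S_*<\infty$, it is therefore the learning time at which the couplings of the nonlinear network run away, even when the units saturate.

Before that time, learning singles out no unit and no pair of units. For fixed $s<S_*$ and any word $W$ in the learned couplings,

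$$
\max_{i,j}|W_{ij}-\delta_{ij}\operatorname{tr}W|\to0\quad\text{in probability}. \tag{28}
$$

For $\bar{\mathbf J}$, this follows from conjugation invariance and the concentration inequality in Appendix B. Equation (9) transfers it to the nonlinear network. The same argument applies to the covariance blocks, so no strongly correlated group of units forms before $S_*$.

**Symmetric Hebbian learning and unlearning.** Suppose that there is one coupling matrix, and that $J_0$ and $K$ are symmetric. The right side of (7) is then $P_s(\bar J)$, where $P_s$ is a scalar polynomial determined by finitely many moments of the current spectrum. Consequently,

$$
\bar J(s)=\lambda_s(J_0),\qquad \partial_s\lambda_s(x)=P_s(\lambda_s(x)),\qquad \lambda_0(x)=x .
$$

Up to a vanishing error in operator norm, learning keeps the initial eigenvectors and moves the eigenvalues without reordering them. Approximate conservation of eigenvectors has been seen in simulations of Hebbian unlearning [16,17]. Those simulations start from a Hopfield matrix and run each trial to a fixed point, so they lie outside our assumptions, but the result suggests an explanation for them.

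**Timing-dependent plasticity.** Take $\phi^1=\xi$, $\phi^{t+1}=f(J\phi^t)$ and $J_0=gZ$, with the rule $\mathcal K(C)=\kappa\sum_{t<T}C^{t+1,t}$. The limiting equation is explicit:

$$
\frac{dj}{ds}=j\Big(\kappa\sum_{t<T}\beta_tC_t-\gamma\Big),\qquad C_1=1,\qquad C_{t+1}=\beta_t^2\,jC_tj^*+\sigma_t^2. \tag{29}
$$

Here $v_t=\tau(jC_tj^*)$ and, for $x\sim\mathcal N(0,v_t)$, we set $\beta_t=\mathbb Ef'(x)$ and $\sigma_t^2=\mathbb Ef(x)^2-\beta_t^2v_t$.

To verify this, note that (29) commutes with $j\mapsto e^{i\theta}j$, which preserves the law of a circular element. Along its solution, every word with unequal numbers of $j$ and $j^*$ therefore has zero trace. Take $A_{t+1,t}=\beta_t$, with all other entries zero, and $\Sigma=\operatorname{diag}(1,\sigma_1^2,\dots,\sigma_{T-1}^2)$. Then $\Gamma=0$ and $Q=\operatorname{diag}(v_t)$, and (6) holds. By uniqueness, (29) gives $\mathbf j$.

If $f$ is nondecreasing and $\kappa\le0$, then $\frac d{ds}jj^*\preceq-2\gamma jj^*$, so $S_*=\infty$. For this anti-Hebbian rule, Theorem 1 applies at every finite learning time and every coupling strength $g$.

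**Gradient-based training.** Input, recurrent and readout matrices of size $N\times N$ can all be members of $\mathbf J$. So can the matrices of a teacher network, with $K^a=0$ and $\gamma_a=0$.

A backward step of backpropagation through time multiplies by a transposed matrix and then forms $f'(x)\,\chi(e)$ at each unit. Here $x$ is a forward preactivation, $e$ is the incoming error, and $\chi$ is a smooth, odd, bounded clipping function. For odd $f$, this step has the form (1), and the weight update has the form (2). Both theorems therefore cover clipped stochastic gradient training on a squared loss with $N$-dimensional inputs and targets.

## VII. Discussion

**Relation to linear equivalence at fixed couplings.** References [8–10] treat stationary activity at fixed couplings, at the level of rigor of theoretical physics. The decomposition into a linear response and a residual is due to Shen and Hu [8]. Equations (22) and (23) play the roles of the Gaussianity and decoupling properties of Clark [9]. The Hebbian model in Ref. [9] is that of Ref. [5], in which plasticity can be absorbed into the single-unit dynamics and the random bulk stays fixed. In Theorems 1 and 2, the bulk itself is learned.

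**Relation to theories of learning.** Gaussian equivalence is well established for random feedforward features [18,19], and it has been extended to one small gradient step [20]. Mean-field theories of feature learning follow a number of updates that does not grow with the width [6,7], and recent work tracks the resulting weight spectra [21]. The results here concern at least of order $N$ updates, with weights reused across time steps. They justify linear models of learning, such as those of Refs. [1–4], in the setting of Sec. I A and with one modification: the gain and the noise must be updated through (4)–(6) as the couplings change.

**Origins of the methods.** The form (18), with traceless matrices and a nonlinearity of zero mean derivative, is that of orthogonal and vector approximate message passing [22–24]. Single-site problems like (5) are known for rotation-invariant couplings [25]. The matrices $\mathsf H_i$ are Stein kernels [15], and the count in Appendix C is an instance of the trace method for graph matrices [26]. The idea that a stable procedure cannot break a symmetry appears, for spin-glass dynamics, in Ref. [27]. We have not seen Property 3 elsewhere.

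**Limitations.** The trial duration is fixed before $N\to\infty$, so the theorems do not cover a network that learns continuously in a chaotic stationary state. Oddness cannot simply be dropped, since a mean activity of order one gives $\mathbb E\phi\phi^\top$ an eigenvalue of order $N$. Finally, we prove nothing about the uncapped rule after $S_*$, or about learning times that grow with $N$. By (28), these are the regimes in which slow learning could begin to distinguish individual units.

## Appendix A: Stability (Property 1)

Oddness and the Lipschitz bound in $\xi$ follow from (1) by induction on $t$. By (11), $\|u\cdot\phi^t\|_p\lesssim|u|$ for deterministic $u$, and so $\|C\|\lesssim1$.

**Frobenius norm.** Induction on $t$ gives $|\phi-\phi'|\lesssim\sum_t|(L_t-L_t')\phi^t|$. Applying the preceding bound to each row of $L_t-L_t'$ gives $\||\phi-\phi'|\|_4\lesssim\|\mathbf J-\mathbf J'\|_F$. The bound on $C$ follows from the inequality $\|\mathbb E\,xy^\top\|_F^2\le\|\mathbb E\,yy^\top\|\;\mathbb E|x|^2$.

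**Operator norm.** Call a *chain* a product of boundedly many factors of two kinds. The first kind is a deterministic matrix of bounded norm. The second is a diagonal matrix with entries $\vartheta(h_i,\xi_i)$, where $\vartheta$ and its gradient are bounded. We claim that, for a chain $W$, a deterministic vector $u$ and every $p\ge2$,

$$
\sum_i\|(Wu)_i\|_p^2\lesssim|u|^2. \tag{A1}
$$

We use induction on the number of random diagonal factors. The vector of entries of each such factor is Lipschitz in $\xi$. Hence

$$
|\nabla(Wu)_i|^2\lesssim\sum_{W=W'dW''}\ \sum_l(W'_{il})^2(W''u)_l^2 .
$$

By (11) and the inequalities of Minkowski and Hölder,

$$
\|(Wu)_i\|_p^2\lesssim\big(\mathbb E(Wu)_i\big)^2+\sum_{W=W'dW''}\ \sum_l\|W'_{il}\|_{2p}^2\,\|(W''u)_l\|_{2p}^2 .
$$

Sum over $i$. The first term is controlled by $\|W\|\lesssim1$. For the second, apply the induction hypothesis to $W'$ with the $l$th basis vector, and then to $W''$ with $u$. This proves (A1).

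Now let a dot denote the derivative along the segment from $\mathbf J$ to $\mathbf J'$, and set $\delta=\|\mathbf J-\mathbf J'\|$. We show by induction on $t$ that, for every $p\ge2$,

$$
\|u\cdot\dot\phi^t\|_p+\|u\cdot\dot h^t\|_p\lesssim\delta|u|. \tag{A2}
$$

The variable $u\cdot\dot\phi^t$ is odd in $\xi$, so by (11) it suffices to bound its gradient. The blocks of $\nabla\phi^t$ are sums of chains whose diagonal factors depend only on $h^{<t}$ and $\xi$.

When the dot falls on a coupling matrix, the resulting term of the gradient has norm $\lesssim\delta|u|$. When it falls on a diagonal factor $d$, the term has squared norm $\lesssim\sum_i\dot d_{ii}^2(Wu)_i^2$ for some chain $W$. The induction hypothesis gives $\|\dot d_{ii}\|_{2p}\lesssim\delta$. By (A1), the $L^{p/2}$ norm of this sum is $\lesssim\delta^2|u|^2$. The bound for the field follows from $\dot h^t=\dot L_t\phi^t+L_t\dot\phi^t$.

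Finally, (A2) and Cauchy–Schwarz give $|u^\top\dot C^{tt'}v|\lesssim\delta|u||v|$. Integrating along the segment completes the proof. $\square$

## Appendix B: Rotation-invariant couplings (Property 2)

It suffices to treat $O\mathbf JO^\top$, with $\mathbf J$ deterministic and $O$ Haar distributed. The diagonals in (13) do not change when a row of $O$ changes sign, so we may take $O\in SO(N)$. We use two known results.

- A function on $SO(N)$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$, for a universal $c>0$ [14].
- Take a fixed word in deterministic matrices of bounded norm, some of which are conjugated by $O$. Its expected normalized trace differs by $O(1/N)$, uniformly in the matrices, from the value obtained when the two families are free. This follows from the orthogonal Weingarten formula [28].

Fix one product $W$ in (13), with deterministic diagonal letters. For every diagonal sign matrix $\sigma$, the free value of $\operatorname{tr}(\sigma W)$ is zero. Hence $\sum_i|\mathbb EW_{ii}|\lesssim1$. Each $W_{ii}$ is Lipschitz in $O$, and so has variance of order $1/N$. Thus $\mathbb E|\operatorname{diag}W|\lesssim1$. The function $|\operatorname{diag}W|$ is itself Lipschitz in $O$, with a constant independent of $N$.

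A traceless diagonal matrix of norm at most one is a convex combination of matrices $\sigma^\circ$. Since $|\operatorname{diag}W|$ is convex in each letter, the supremum in (13) is at most a maximum over $e^{O(N)}$ products with letters $\sigma^\circ$. A union bound gives constants $c_4,c_5>0$ with

$$
\mathbb P(\Lambda_\ell>c_4+x)\le e^{-c_5Nx^2}\qquad(x\ge0).
$$

This implies the moment bound. $\square$

## Appendix C: Absence of outliers (Property 3)

Fix $\delta>0$ and let $Y=X-\pi_\delta X$, which retains the excess of each singular value over $\delta$. Then $\|X\|\le\delta+\|Y\|_F$, so it suffices to show that $\mathbb E\|Y\|_F^2\to0$. The map $Y$ is Lipschitz and commutes with signed permutations. Its nuclear norm is at most $\|X\|_F^2/\delta$.

**Low rank implies low degree.** Let $n\le4\|X\|_F^2/\delta^2$ be the number of singular values of $X$ above $\delta/2$. Let $\Pi_L$ and $\Pi_R$ project onto the left and right singular subspaces of the remaining singular values.

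Perturb $X$ by a matrix $E$. By the Davis–Kahan theorem, the singular subspaces for values above $\delta$ have overlap $O(\|E\|)$ with the ranges of $\Pi_L$ and $\Pi_R$. The perturbed $Y$ therefore satisfies $\Pi_LY\Pi_R=O(\|E\|^2)$.

It follows that, wherever $Y$ is differentiable in $Z$, its derivative takes values in $\{E:\Pi_LE\Pi_R=0\}$. This space has dimension at most $2Nn$. In the standard Gaussian variables $x=\sqrt NZ$, the derivative has operator norm $\lesssim N^{-1/2}$. Its squared Hilbert–Schmidt norm is thus $\lesssim n$.

Let $Y_D$ be the part of the Hermite expansion of $Y$ of degree at most $D$. A term of degree $k$ contributes $k$ times its squared $L^2$ norm to the mean squared gradient. Hence

$$
\mathbb E\|Y-Y_D\|_F^2\lesssim\frac1{\delta^2D}. \tag{C1}
$$

**Low degree implies small operator norm.** Write

$$
Y_D=\sum_{i,j,\alpha}c_{ij\alpha}\,H_\alpha(x)\,e_ie_j^\top,
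$$

with orthonormal Hermite polynomials $H_\alpha$. View $\alpha$ as a colored directed multigraph on the units, with at most $D$ edges.

By sign symmetry, $c_{ij\alpha}=0$ unless the vertices of odd degree are exactly $i$ and $j$, or there are none and $i=j$. Every connected component has an even number of vertices of odd degree. So $i$ and $j$ are joined by a path whenever the coefficient is nonzero.

By permutation symmetry, the coefficient is constant on each orbit $\mathcal O$ of triples $(i,j,\alpha)$. The number of orbits is bounded in terms of $D$. Suppose that the graphs in $\mathcal O$ have $v$ vertices, counting $i$, $j$ and the endpoints of edges. Then $\mathcal O$ has of order $N^v$ elements, and Parseval's identity gives $c_{\mathcal O}^2\lesssim N^{-v}$.

Let $Y_{\mathcal O}=\sum_{\mathcal O}H_\alpha e_ie_j^\top$. The quantity $\mathbb E\operatorname{Tr}(Y_{\mathcal O}Y_{\mathcal O}^\top)^2$ is a sum over four labeled copies of the graph, with terminals $(i,j)$, $(k,j)$, $(k,l)$ and $(i,l)$. Each term is bounded. It vanishes unless every edge of each copy occurs in another copy, and in that case every vertex lies in at least two copies.

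Some vertex must lie in at least three copies. Otherwise, the two endpoints of each edge would lie in the same pair of copies. Following the path from $i$ to $j$ in the first copy, we would find that $i$ and $j$ lie in the same pair. But $i$ lies in copies 1 and 4, while $j$ lies in copies 1 and 2.

A nonzero term thus involves at most $2v-1$ distinct units. This gives

$$
\mathbb E\|c_{\mathcal O}Y_{\mathcal O}\|^4\lesssim N^{-2v}N^{2v-1},
$$

and so $\mathbb E\|Y_D\|^4=O(1/N)$ for fixed $D$.

**Conclusion.** By orthogonality and the duality of the nuclear and operator norms,

$$
\mathbb E\|Y\|_F^2=\mathbb E\|Y-Y_D\|_F^2+\mathbb E\operatorname{Tr}(Y^\top Y_D)
\le\mathbb E\|Y-Y_D\|_F^2+\delta^{-1}\,\mathbb E\big[\|X\|_F^2\,\|Y_D\|\big].
$$

The last term vanishes as $N\to\infty$, by Cauchy–Schwarz. Letting $D\to\infty$ in (C1) completes the proof. $\square$
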